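\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage{makecell}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\renyi}{\mathcal{R}}
\newcommand{\smep}{\mathcal{N}}
\newcommand{\st}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Eventual concavity and convexity of generalized entropy powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma-Mittal entropy powers of order $(p,q)$, $q>1-2/d$, are concave along the associated gradient flows in $\R^d$ when $p\geq1-1/d$. We study large times in the range $d/(d+2)<p<1-1/d$, $d\geq3$, for initial densities which are $o(|x|^{-2/(1-p)})$ at infinity. If $p<1-2/(d+2\sqrt{d-1})$, the entropy power is eventually strictly \emph{convex} for every such density. If $d\leq10$, it is eventually strictly concave for every such density and every other $p$ in the range. If $d\geq11$, eventual concavity holds for every such density when $p>1-3/(2d+4)$, and it fails for isotropic Gaussians when $p<1-3/(2d+4)$.
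\end{abstract}

\begin{IEEEkeywords}
entropy power, Sharma-Mittal entropy, concavity, fast diffusion, Barenblatt solution
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{osta} proved in \cite{Cos85} that the Shannon entropy power is a concave function of time along the heat flow. A short proof, with an explicit remainder, is due to Villani \cite{Vil00}. Savar\'e and Toscani \cite{SaTo14} found a nonlinear counterpart. For a probability density $u$ on $\R^d$, they associate to the R\'enyi entropy
\begin{equation*}
 \renyi_p(u)=\frac1{1-p}\log\int_{\R^d}u^p\,\dd x
\end{equation*}
the entropy power $\st_p(u)=\exp(\sigma_p\renyi_p(u))$, where $\sigma_p=2/d+p-1$, and show its concavity along solutions of
\begin{equation}\label{eq:fde}
 \partial_tu_t=\Delta u_t^p\,,\quad (x,t)\in\R^d\times(0,+\infty)\,.
\end{equation}
Along the self-similar Barenblatt solution, $\st_p$ is linear in time.

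Bukal \cite{Buk22} placed this result in a two-parameter family. He introduced the Sharma-Mittal entropy power
\begin{equation*}
 \smep_{p,q}(u)=\exp\left(\sigma_q\renyi_p(u)\right),\quad \sigma_q=2/d+q-1\,,
\end{equation*}
and obtained its concavity along the $L^2$-Wasserstein gradient flow of the Sharma-Mittal entropy functional,
\begin{equation}\label{eq:sm}
 \partial_\theta w_\theta=\left(\int_{\R^d}w_\theta^p\,\dd x\right)^{\frac{p-q}{1-p}}\Delta w_\theta^p\,,\quad (x,\theta)\in\R^d\times(0,+\infty)\,.
\end{equation}
The choice $q=p$ gives $\st_p$, and $q=1$ gives the entropy power of Bobkov and Chistyakov \cite{BoCh15}.

The theorems in \cite{SaTo14} and \cite{Buk22} are stated for $p>1-2/d$, but both proofs use $1/d+p-1\geq0$. Dolbeault and Toscani \cite{DoTo16} pointed out this limitation of the method. They also observed that the isoperimetric inequality derived from concavity cannot hold for $p<1-1/d$, so below this exponent one cannot have concavity for all data and all times. This does not say what happens along a given solution. Since solutions approach the Barenblatt solution, concavity might fail only during an initial transient. We ask how far the range of $p$ extends once such a transient is allowed.

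\begin{definition}
A smooth function on $(0,+\infty)$ is \emph{eventually strictly concave} (\emph{convex}) if its second derivative is negative (positive) on some half-line $(T,+\infty)$.
\end{definition}

For $1-2/d<p<1$ every solution of \eqref{eq:fde} immediately develops a tail of order at least $|x|^{-2/(1-p)}$ \cite{HePi85,BoSi20}. The entropy is therefore infinite for $p\leq d/(d+2)$, and the range to be examined is $d/(d+2)<p<1-1/d$, which is nonempty for $d\geq3$. For the same reason, faster decay can be required only of the initial density. We assume
\begin{equation}\label{eq:decay}
 u_0(x)=o\big(|x|^{-2/(1-p)}\big)\quad\text{as }|x|\to\infty\,,
\end{equation}
which covers all compactly supported and all Schwartz densities. The solution of \eqref{eq:sm} starting from $u_0$ is obtained from that of \eqref{eq:fde} by a change of time, see Proposition \ref{prop:second}. Let
\begin{equation*}
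 p_\sharp=1-\frac{2}{d+2\sqrt{d-1}}\,,\qquad
 p_*=\begin{cases}p_\sharp\,,&3\leq d\leq10\,,\\[1mm] 1-\dfrac{3}{2d+4}\,,&d\geq11\,.\end{cases}
\end{equation*}
These exponents satisfy $d/(d+2)<p_\sharp\leq p_*<1-1/d$.

\begin{theorem}\label{tm:main}
Let $d\geq3$, $d/(d+2)<p<1-1/d$ and $q>1-2/d$. Let $w_\theta$ be the solution of \eqref{eq:sm} starting from a probability density $u_0$ which satisfies \eqref{eq:decay}. Then $\theta\mapsto\smep_{p,q}(w_\theta)$ is
\begin{enumerate}
\item[(i)] eventually strictly convex for every such $u_0$, if $p<p_\sharp$;
\item[(ii)] eventually strictly convex for every isotropic Gaussian $u_0$, if $p<p_*$;
\item[(iii)] eventually strictly concave for every such $u_0$, if $p>p_*$, or if $p=p_*$ and $d\leq10$.
\end{enumerate}
\end{theorem}

\noindent Three comments on this statement are in order.

First, $p_*$ is the sharp threshold for eventual concavity in every dimension $d\geq3$, and for $d\leq10$ the theorem decides every admissible $p$ and $u_0$. In $\R^3$, for instance, all these entropy powers become convex when $3/5<p<4\sqrt2-5$, and all become concave when $4\sqrt2-5\leq p<2/3$. For $d/(d+2)<p<p_\sharp$, which is inside the range stated in \cite{SaTo14,Buk22}, not one initial density satisfying \eqref{eq:decay} has a concave entropy power.

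Second, the thresholds have a spectral origin. Denzler and McCann \cite{DeMc05} computed the spectrum of the linearization of \eqref{eq:fde} at the Barenblatt solution. We show that each solution approaches a suitably delayed Barenblatt solution at a definite rate. Its entropy power becomes concave if this rate exceeds the rate at which a translation is forgotten, and convex if it is smaller.

Third, the closest earlier results are those of Dolbeault and Toscani \cite{DoTo11} and of Denzler, Koch and McCann \cite{DKM15}. They bound the distance to a delayed Barenblatt solution from above, and \cite{DKM15} gives expansions in eigenfunctions. Parts (i) and (ii) need a bound from below for each individual solution. The main step, Proposition \ref{prop:slow}, shows that no solution with datum \eqref{eq:decay} converges at a rate beyond the bottom of the continuous spectrum.

Section \ref{sec:aux} reduces the problem to equation \eqref{eq:fde} and collects the properties of its solutions and of its linearization. Theorem \ref{tm:main} is proved in Section \ref{sec:proof}.

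\section{Entropy powers along fast diffusion}\label{sec:aux}

The assumptions of Theorem \ref{tm:main} are in force from now on. We write
\begin{equation*}
 n=\frac1{1-p}\,,\quad a=n-\frac d2\,,\quad \mu=d\sigma_p=\frac{2a}{n}\,,\quad \kappa=\frac1n-\frac1d\,,
\end{equation*}
so that $1<a<d/2$, $0<\mu<1$ and $\kappa>0$. Constants $C$ may depend on the solution, but not on time. Integrals are over $\R^d$ unless indicated otherwise.

The \emph{pressure} of a positive function $u$ is $v=(n-1)u^{-1/n}$. It satisfies $\nabla u^p=-u\nabla v$, and \eqref{eq:fde} is equivalent to
\begin{equation}\label{eq:pressure}
 \partial_tv=\frac1nv\Delta v-|\nabla v|^2\,.
\end{equation}
Let $V(y)=b+|y|^2/2$ and $B=((n-1)/V)^n$, where $b>0$ is fixed by $\int B\,\dd y=1$. The Barenblatt solution is $U_t(x)=(\mu t)^{-d/\mu}B((\mu t)^{-1/\mu}x)$, and $\st_p(U_t)=ct$ with $c=\mu\st_p(B)$. Other values of $b$ give Barenblatt solutions of other masses.

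Equation \eqref{eq:fde} with datum $u_0$ has a unique nonnegative solution in $C([0,\infty);L^1)$. It conserves mass and is smooth and positive for $t>0$, and solutions obey comparison and $L^1$-contraction \cite{HePi85,Vaz06}. We use the following known estimates.

\begin{proposition}\label{prop:known}
For all $t>0$ we have $\Delta v\leq d/(\mu t)$. For all $t_0\geq0$ and $t_1>0$ there is $C$ such that
\begin{equation}\label{eq:rel}
 \frac1C\leq\frac{u_t}{U_{t+t_0}}\leq C\,,\qquad\left|\frac{u_t}{U_{t+t_0}}-1\right|\leq\frac Ct\qquad\text{on }\R^d\,,\quad t\geq t_1\,.
\end{equation}
\end{proposition}

\noindent The first statement is the Aronson-B\'enilan inequality \cite{ArBe79}. The two-sided bound, and uniform convergence of the quotient to $1$, hold whenever $\int_{|x|>r}u_0\,\dd x=O(r^{d-2n})$ \cite[Theorems 1.1 and 1.3]{BoSi20}. Given this convergence, \cite[Theorem 1.1]{DKM15} provides the rate $1/t$ relative to some translate of $U$. The choice of translate is immaterial here. A shift in time changes $U_t$ by a factor $1+O(1/t)$, a shift in space changes it by a factor $1+O(t^{-1/\mu})$, and $\mu<1$.

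Given $t_0\geq0$, we introduce self-similar variables by
\begin{equation*}
 e^{\mu\tau}=\mu(t+t_0)\,,\quad y=e^{-\tau}x\,,\quad u_t(x)=e^{-d\tau}\rho_\tau(y)\,,\qquad\text{and set}\quad\eps=e^{-\mu\tau}\,.
\end{equation*}
Then $\partial_\tau\rho=\Delta\rho^p+\diver(y\rho)$. We write the pressure of $\rho_\tau$ as $V+f$. Thus $v=e^{d\tau/n}(V+f)$, $\nabla_x^2v=\eps(I+\nabla_y^2f)$ and
\begin{equation}\label{eq:flin}
 \partial_\tau f=\frac1n(V+f)\Delta f-\nabla(V+f)\cdot\nabla f\,.
\end{equation}

\begin{corollary}\label{cor:der}
For all $t_1>0$ and $k\geq0$ there is $C_k$ such that
\begin{equation}\label{eq:der}
 |\nabla^kf|\leq C_k\,\eps\,V^{1-k/2}\quad\text{on }\R^d\,,\quad t\geq t_1\,.
\end{equation}
\end{corollary}

\begin{proof}
The case $k=0$ follows from \eqref{eq:rel}, which we apply with $t_1/2$. Fix $y_0$ and let $r_0=V(y_0)^{1/2}$. The function $r_0^{2n}\rho_\tau(y_0+r_0\xi)$ solves
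\begin{equation*}
 \partial_\tau\tilde\rho=\Delta\tilde\rho^{\,p}+\diver\big((\xi+y_0/r_0)\tilde\rho\big)\,,\quad |y_0/r_0|\leq\sqrt2\,.
\end{equation*}
For $|\xi|\leq1$ it lies between two positive constants independent of $y_0$ and $\tau$. Interior estimates for uniformly parabolic quasilinear equations \cite{LSU68} bound all its derivatives on smaller cylinders. Hence \eqref{eq:flin} is, for $r_0^{-2}f(y_0+r_0\xi)=O(\eps)$, a homogeneous linear uniformly parabolic equation with uniformly smooth coefficients. Schauder estimates give \eqref{eq:der}.
\end{proof}

In particular, $|\nabla^kv|=O(|x|^{2-k})$ and $u_t^p=O(|x|^{2-2n})$ at infinity, locally uniformly in $t>0$, and $2n-2>d$. These bounds justify the differentiations under the integral sign and the integrations by parts below. They also show that the mean of $u_t$ is constant. We translate $u_0$ so that this mean is zero.

Let $\Ex_u$ and $\Var_u$ denote expectation and variance with respect to the density $u^p/\int u^p\,\dd x$, and put
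\begin{equation*}
 \D(u)=\Ex_u\Big|\nabla^2v-\frac{\Delta v}{d}I\Big|^2-\kappa\Var_u(\Delta v)\,,\qquad N(t)=\st_p(u_t)\,.
\end{equation*}
Note that $\D(u_t)=\eps^2\D(\rho_\tau)$. The next statement rearranges the computations of \cite{SaTo14,DoTo16,Buk22}.

\begin{proposition}\label{prop:second}
The function $N$ is nondecreasing, $N(0+)>0$, $N(t)/t\to c$ as $t\to\infty$, and
\begin{equation}\label{eq:N}
 N'=\sigma_pN\,\Ex_{u_t}\Delta v\,,\qquad N''=-2\sigma_pN\,\D(u_t)\,.
\end{equation}
The function $\theta(t)=\int_0^tN^{\sigma_q/\sigma_p-1}$ maps $[0,\infty)$ onto itself, $w_{\theta(t)}=u_t$ solves \eqref{eq:sm}, and $\dd^2\smep_{p,q}(w_\theta)/\dd\theta^2$ has the sign of $-\D(\rho_\tau)$.
\end{proposition}

\begin{proof}
Let $\mathcal I=\int u_t|\nabla v|^2\dd x=\int u_t^p\Delta v\,\dd x$. By \cite[Appendix B]{SaTo14}, or \cite[Lemma 4]{DoTo16},
\begin{equation*}
 \frac{\dd}{\dd t}\int u_t^p\,\dd x=\frac{\mathcal I}n\,,\qquad
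 \frac{\dd\mathcal I}{\dd t}=-2\int u_t^p\Big(|\nabla^2v|^2-\frac1n(\Delta v)^2\Big)\dd x\,.
\end{equation*}
Hence $\renyi_p'=\Ex_{u_t}\Delta v\geq0$ and
\begin{equation*}
 \renyi_p''+\sigma_p(\renyi_p')^2=-2\,\Ex_{u_t}\Big(|\nabla^2v|^2-\frac1n(\Delta v)^2\Big)-2\kappa(\Ex_{u_t}\Delta v)^2=-2\D(u_t)\,,
\end{equation*}
which is \eqref{eq:N}. Fatou's lemma gives $N(0+)>0$, and \eqref{eq:rel} gives $N(t)/t\to c$. Since $\sigma_q>0$, it follows that $\theta(t)$ is finite and tends to infinity. The factor $\dd t/\dd\theta=\exp((p-q)\renyi_p)$ is the coefficient in \eqref{eq:sm}. Finally, $\smep_{p,q}=N^{\sigma_q/\sigma_p}$, so $\dd\smep_{p,q}/\dd\theta=(\sigma_q/\sigma_p)N'(t)$. One more differentiation proves the last claim.
\end{proof}

We now show that the bulk of the solution resembles $U_{t+t_0}$ with a strictly positive delay $t_0$, while its far tail is no heavier than that of $U_t$. This mismatch is the source of part (i). Delays are studied in \cite{DoTo16}, and the behaviour of the tail is classical, cf.\ \cite{CaVa03}.

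\begin{proposition}\label{prop:delay}
There is $t_0>0$ such that $N(t)=c(t+t_0)+O(1/t)$ as $t\to\infty$. In the self-similar variables defined by this $t_0$,
\begin{equation}\label{eq:tail}
 \liminf_{|y|\to\infty}\frac fV\geq\mu t_0\,\eps\quad\text{for every }t>0\,.
\end{equation}
\end{proposition}

\begin{proof}
Corollary \ref{cor:der} with zero delay gives $|\nabla^2v-I/(\mu t)|\leq Ct^{-2}$ on every interval $[t_1,\infty)$, $t_1>0$. By \eqref{eq:N}, $N''=O(t^{-3})$. Therefore $N=c(t+t_0)+O(1/t)$ for some $t_0\in\R$, and $G=N-tN'$ tends to $ct_0$.

The function $W=d/(\mu t)-\Delta v$ satisfies $0\leq W\leq Ct^{-2}$ for $t\geq t_1$. Using \eqref{eq:N} again,
\begin{equation*}
 G=\sigma_ptN\,\Ex_{u_t}W\geq0\,,\qquad
 G'=2\sigma_ptN\D(u_t)\geq-2\kappa\sigma_ptN\,\Ex_{u_t}W^2\geq-Ct^{-2}G\,.
\end{equation*}
Since $N(0+)>0$, the quotient $N/t$ is not constant, so $G(t_1)>0$ for some $t_1$. As $t^{-2}$ is integrable on $[t_1,\infty)$, we get $t_0>0$.

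For the tail, fix $\delta>0$ and let $T=t+\delta$. Consider
\begin{equation*}
 \bar v=\frac{(|x|-r(t))^2}{2\mu T}\quad\text{on }|x|>r(t)\,,\qquad\text{where}\quad r'=\frac{(d-1)r}{2n\mu T}\,,\quad r(0)>0\,.
\end{equation*}
A direct computation gives
\begin{equation*}
 \partial_t\bar v-\frac1n\bar v\Delta\bar v+|\nabla\bar v|^2
 =-\frac{|x|-r}{\mu T}\left(r'-\frac{(d-1)r}{2n\mu T}\,\frac{|x|-r}{|x|}\right)\leq0\,.
\end{equation*}
Thus $\bar u=((n-1)/\bar v)^n$ is a supersolution of \eqref{eq:fde}. We set $\bar u=+\infty$ for $|x|\leq r(t)$. By \eqref{eq:decay}, $u_0\leq\bar u$ at $t=0$ if $r(0)$ is large. For $t>0$ the solution is bounded, so $(u-\bar u)_+$ vanishes near $|x|\leq r(t)$, and Kato's inequality yields $\partial_t(u-\bar u)_+\leq\Delta(u^p-\bar u^p)_+$ in $\R^d$. Since $u^p$ is integrable, $\int(u-\bar u)_+\dd x$ is nonincreasing. It tends to zero as $t\to0$, hence $u\leq\bar u$.

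Letting $|x|\to\infty$ and then $\delta\to0$, we obtain $\liminf v/|x|^2\geq1/(2\mu t)$. In self-similar variables this reads $\liminf f/V\geq t_0/t$, and $t_0/t\geq\mu t_0\eps$.
\end{proof}

This value of $t_0$ is used in the rest of the paper. We write \eqref{eq:flin} as
\begin{equation}\label{eq:f}
 \partial_\tau f+Lf=Q\,,\qquad Lf=-\frac1nV\Delta f+y\cdot\nabla f\,,\qquad Q=\frac1nf\Delta f-|\nabla f|^2\,.
\end{equation}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, where $\dd\nu=V^{-n-1}\dd y$. Then $L$ is the self-adjoint operator of the form
\begin{equation*}
 [h_1,h_2]=\langle h_1,Lh_2\rangle=\frac1n\int V^{-n}\,\nabla h_1\cdot\nabla h_2\,\dd y\,,\qquad [h]=[h,h]^{1/2}\,.
\end{equation*}
Let $\A$ be the class of smooth functions $h$ with $|\nabla^kh|=O(V^{1-k/2})$ for all $k$. It contains $f$ and $Q$ and is preserved by $L$. Because $a>1$, it lies in the domain of $L$. For every $s\in\mathbb C$,
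\begin{equation}\label{eq:powers}
 LV^s=\lambda(s)V^s-\gamma(s)V^{s-1}\,,\qquad\lambda(s)=\frac{2s(a+1-s)}n\,,\quad\gamma(s)=\frac{2bs(n+1-s)}n\,.
\end{equation}
Note that $\lambda(1)=\lambda(a)=\mu$. On the real line $\lambda$ is maximal at $s_0=(a+1)/2\in(1,a)$, and $V^s\in L^2(\nu)$ exactly for $s<s_0$. We set
\begin{equation*}
 \lambda_c=\lambda(s_0)=\frac{(a+1)^2}{2a+d}\,,\qquad
 \lambda_*=\begin{cases}\lambda_c\,,&a\leq3\,,\\ \lambda(2)=\dfrac{8(a-1)}{2a+d}\,,&a\geq3\,.\end{cases}
\end{equation*}
Both are continuous and strictly increasing in $a$, and $\mu<\lambda_*\leq\lambda_c$. We have $\lambda_c=1$ at $a=\sqrt{d-1}$ and $\lambda(2)=1$ at $a=(d+8)/6$, while $\lambda_*=16/(d+6)$ at $a=3$. Consequently,
\begin{equation}\label{eq:signs}
 \operatorname{sign}(\lambda_c-1)=\operatorname{sign}(p-p_\sharp)\,,\qquad\operatorname{sign}(\lambda_*-1)=\operatorname{sign}(p-p_*)\,.
\end{equation}

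The functions $1$, $y_i$ and $\phi=n|y|^2-dV$ are eigenfunctions of $L$ with eigenvalues $0$, $1$ and $\mu$. They correspond to changes of mass, mean and delay. Let $Z$ be their span. The following result comes from \cite{DeMc05}; see \cite[Proposition 4 and Corollary 6]{DoTo11}, where the operator is $2nL$ in the variable $y/\sqrt{2b}$.

\begin{proposition}\label{prop:spec}
The continuous spectrum of $L$ starts at $\lambda_c$. For angular momentum $\ell\geq0$ the eigenvalues are $\ell(1-2k/n)+\lambda(k)$, where $k\geq0$ is an integer with $\ell+2k<a+1$. For $h\perp Z$ we have $[h]^2\geq\lambda_*\|h\|^2$.
\end{proposition}

In particular, $L\geq\mu$ on the orthogonal complement of the constants. We shall also need the linearized Bochner formula, which underlies the Hessian computations in \cite{Ott01,DeMc05}.

\begin{proposition}\label{prop:bochner}
For $h\in\A$ we have $\int V^{1-n}\Delta h\,\dd y=(n-1)\langle h,\phi\rangle$ and
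\begin{align}
 \int V^{1-n}\Big(|\nabla^2h|^2-\frac1n(\Delta h)^2\Big)\dd y&=n(n-1)\big(\|Lh\|^2-[h]^2\big)\,,\label{eq:bochner}\\
 \int V^{1-n}|\nabla^2h|^2\,\dd y&\leq C\|Lh\|^2\,.\label{eq:H2}
\end{align}
\end{proposition}

\begin{proof}
The first identity follows from $\Delta V^{1-n}=(n-1)V^{-n-1}\phi$. Next, we integrate
\begin{equation*}
 |\nabla^2h|^2-(\Delta h)^2=\sum_{i,j}\partial_i\partial_j(\partial_ih\,\partial_jh)-2\diver(\Delta h\,\nabla h)
\end{equation*}
against $V^{1-n}$. The left side of \eqref{eq:bochner} then becomes
\begin{equation*}
 (n-1)\int\Big(\frac1nV^2(\Delta h)^2-2V\Delta h\;y\cdot\nabla h+n(y\cdot\nabla h)^2-V|\nabla h|^2\Big)\dd\nu\,,
\end{equation*}
which equals the right side. Finally, $|y|^2\leq2V$ and $\mu[h]^2\leq\|Lh\|^2$ give $\|V\Delta h\|=n\|y\cdot\nabla h-Lh\|\leq C\|Lh\|$. Together with \eqref{eq:bochner}, this proves \eqref{eq:H2}.
\end{proof}

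\section{Proof of Theorem \ref{tm:main}}\label{sec:proof}

Throughout this section $\tau$ is large. By \eqref{eq:tail}, $f$ is never constant in $y$, so the quotient $\Gamma(\tau)=\|Lf\|^2/[f]^2$ is well defined. We first show that it converges, by the method of Dirichlet quotients used by Foias and Saut \cite{FoSa84} for the Navier-Stokes equations. Let $g$ be the orthogonal projection of $f$ onto $Z^\perp$.

\begin{proposition}\label{prop:quot}
The quotient $\Gamma(\tau)$ has a finite limit $\Lambda\geq\lambda_*$, and $[f]=e^{-(\Lambda+o(1))\tau}$. The norms $\|f\|$, $\|g\|$ and $\|Lf\|$ are comparable to $[f]$. With $c_0=n(n-1)/\int V^{1-n}\dd y$,
\begin{equation}\label{eq:D}
 \D(\rho_\tau)=c_0\big(\|Lg\|^2-[g]^2\big)+O(\eps[f]^2)=c_0[f]^2\big(\Lambda-1+o(1)\big)\,.
\end{equation}
\end{proposition}

\begin{proof}
The densities $\rho_\tau$ and $B$ have the same mass and mean, and $(V+f)^{-n}-V^{-n}=-nfV^{-n-1}(1+O(\eps))$. Hence
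\begin{equation}\label{eq:low}
 |\langle f,1\rangle|+\sum_i|\langle f,y_i\rangle|\leq C\eps\|f\|\,.
\end{equation}
The spectral gap now gives $\|f\|\leq C[f]$. By \eqref{eq:der}, $|Q|+V^{1/2}|\nabla Q|\leq C\eps(|f|+V^{1/2}|\nabla f|)$, so
\begin{equation*}
 \|Q\|+[Q]\leq C\eps[f]\,.
\end{equation*}
Using \eqref{eq:f} and $[f,Lf-\Gamma f]=0$, we compute
\begin{equation*}
 \frac12\Gamma'=\frac{-[Lf-\Gamma f]^2+[Q,Lf-\Gamma f]}{[f]^2}\leq\frac{[Q]^2}{4[f]^2}\leq C\eps^2\,,\qquad
 \frac{\dd}{\dd\tau}\log[f]=-\Gamma+O(\eps)\,.
\end{equation*}
Since $\Gamma\geq\mu$ and $\eps^2$ is integrable, $\Gamma$ has a finite limit $\Lambda$. Moreover, $[f]=e^{-(\Lambda+o(1))\tau}$ and $\int_\tau^\infty[f]\,\dd\tau'\leq C[f(\tau)]$.

Next we estimate $m=\langle f,\phi\rangle$. By the choice of $t_0$, $\int\rho_\tau^p\,\dd y=\int B^p\,\dd y+O(\eps^2)$. Expanding $(V+f)^{1-n}$, we get $\langle f,V\rangle=O(\eps^2)$. Also $\langle f,1\rangle=O(\eps^2)$ by \eqref{eq:low}. As $\phi$ is a linear combination of $V$ and $1$, it follows that $e^{\mu\tau}m\to0$. We may therefore integrate $m'+\mu m=\langle Q,\phi\rangle$ from infinity:
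\begin{equation*}
 |m(\tau)|\leq C\int_\tau^\infty e^{\mu(\tau'-\tau)}e^{-\mu\tau'}[f(\tau')]\,\dd\tau'\leq C\eps[f(\tau)]\,.
\end{equation*}
Together with \eqref{eq:low}, this gives $\|f-g\|\leq C\eps[f]$. Since $Z$ is finite dimensional and invariant under $L$,
\begin{equation}\label{eq:gf}
 [g]^2=(1+O(\eps^2))[f]^2\,,\qquad\|Lg\|^2=(\Gamma+O(\eps^2))[f]^2\,.
\end{equation}
Proposition \ref{prop:spec} now yields $\Lambda\geq\lambda_*$. From $[g]^2\leq\|g\|\|Lg\|$ we get $[f]\leq C\|g\|\leq C\|f\|$.

It remains to expand $\D$. The Hessian of $V+f-g\in Z$ is a multiple of $I$ independent of $y$, so the pressure may be replaced by $g$ in both terms of $\D(\rho_\tau)$. The probability densities proportional to $\rho_\tau^p$ and to $V^{1-n}$ have ratio $1+O(\eps)$. Passing from one to the other changes each of the two terms by a factor $1+O(\eps)$, because a variance is an infimum of second moments. As $g\perp\phi$, the function $\Delta g$ has mean zero for the weight $V^{1-n}$. Thus \eqref{eq:bochner}, \eqref{eq:H2} and \eqref{eq:gf} give \eqref{eq:D}.
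\end{proof}

To obtain convexity we have to bound $\Lambda$ from above. We continue the moments $\int fV^s\dd\nu$ analytically in $s$, from the range controlled by $\|f\|$ to the range where they detect the tail \eqref{eq:tail}.

\begin{proposition}\label{prop:slow}
For every probability density $u_0$ satisfying \eqref{eq:decay} we have $\Lambda\leq\lambda_c$.
\end{proposition}

\begin{proof}
Otherwise $\|f\|\leq Ce^{-\lambda'\tau}$ for some $\lambda'>\lambda_c$. For real $s<a$ and complex $z$ with $\operatorname{Re}z<a$, the integrals
\begin{equation*}
 \Theta_s=\int V^{s+1}\dd\nu\,,\qquad K_s(\tau)=\int|f|V^s\dd\nu\,,\qquad m_z(\tau)=\int fV^z\dd\nu
\end{equation*}
converge, and $m_z$ is holomorphic in $z$. By \eqref{eq:der}, integrations by parts against $V^z\dd\nu$ produce boundary terms $O(r^{2\operatorname{Re}z-2a})$ on the sphere of radius $r$, and these vanish in the limit.

We first claim that for every $s<a$,
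\begin{equation}\label{eq:K}
 K_s\leq C_se^{-\omega(s)\tau}\,,\qquad\text{where}\quad\omega(s)=\begin{cases}\lambda'\,,&s<s_0\,,\\\lambda(s)\,,&s_0\leq s<a\,.\end{cases}
\end{equation}
For $s<s_0$ this is the Cauchy-Schwarz inequality. For larger $s$, we apply Kato's inequality to \eqref{eq:f} and get
\begin{equation*}
 \partial_\tau|f|+L|f|\leq\frac1n|f|\Delta f-\nabla f\cdot\nabla|f|
\end{equation*}
in the sense of distributions. We integrate against $V^s\dd\nu$ and move all derivatives off $|f|$. By \eqref{eq:der} and \eqref{eq:powers},
\begin{equation*}
 K_s'\leq-(\lambda(s)-C\eps)K_s+CK_{s-1}\,.
\end{equation*}
Now $\eps$ is integrable, and $\omega(s-1)>\lambda(s)$ because $\lambda$ is decreasing beyond $s_0$. Hence \eqref{eq:K} for $s-1$ implies \eqref{eq:K} for $s$, and the claim follows in finitely many steps.

The moments themselves satisfy
\begin{equation}\label{eq:mom}
 m_z'+\lambda(z)m_z=\gamma(z)m_{z-1}+\int QV^z\dd\nu\,.
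\end{equation}
Let $z$ stay in a bounded set with $\operatorname{Re}z\leq s<a$. After one integration by parts in the term containing $|\nabla f|^2$, the right side is bounded in modulus by $C(K_{s-1}+\eps K_s)$. Given $s_1\in(0,a)$, we can choose $s>s_1$ so close to $s_1$ that
\begin{equation*}
 \min\{\omega(s-1),\,\mu+\omega(s)\}>\lambda(s_1)\,.
\end{equation*}
Indeed, the first entry exceeds $\lambda(s_1)$ as soon as $s-1<s_1$, and the second is at least $\mu+\lambda(s)$. By \eqref{eq:K} and \eqref{eq:mom}, the limit
\begin{equation*}
 F(z)=\lim_{\tau\to\infty}e^{\lambda(z)\tau}m_z(\tau)
\end{equation*}
exists uniformly in a complex neighbourhood of $s_1$. So $F$ is real analytic on $(0,a)$. It vanishes on $(0,s_0)$ by \eqref{eq:K}, and therefore on all of $(0,a)$.

We can thus integrate \eqref{eq:mom} from infinity. Since $|Q|\leq C\eps^2V$,
\begin{equation*}
 |m_s(\tau)|\leq C\int_\tau^\infty e^{\lambda(s)(\tau'-\tau)}\left(K_{a-1}(\tau')+e^{-2\mu\tau'}\Theta_s\right)\dd\tau'\,,\quad s_0\leq s<a\,,
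\end{equation*}
with $C$ independent of $s$. As $s\uparrow a$, we have $\lambda(s)\to\mu<\min\{\omega(a-1),2\mu\}$. Hence $|m_s|\leq C+C\eps^2\Theta_s$ for $s$ close to $a$, uniformly in $s$ and $\tau$.

Now fix $\tau$ and let $s\uparrow a$. Then $\Theta_s\to\infty$, and the probability measures $V^{s+1}\dd\nu/\Theta_s$ escape to infinity. The average of the bounded function $f/V$ against these measures is $m_s/\Theta_s$. By \eqref{eq:tail},
\begin{equation*}
 \mu t_0\,\eps\leq\liminf_{s\uparrow a}\frac{m_s}{\Theta_s}\leq C\eps^2\,.
\end{equation*}
Since $t_0>0$, this is false for large $\tau$.
\end{proof}

For $a>3$ the eigenvalue $\lambda(2)$ lies below $\lambda_c$, and we show that Gaussian data excite it. We use the preservation of convexity relative to a family of explicit solutions, an idea which appears in \cite{GaVa95}.

\begin{proposition}\label{prop:gauss}
If $u_0$ is an isotropic Gaussian density, then $\Lambda=\lambda_*$.
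\end{proposition}

\begin{proof}
By Propositions \ref{prop:quot} and \ref{prop:slow}, it suffices to prove $\Lambda\leq\lambda(2)$ when $a>3$. A smooth radial pressure is a smooth function of $\eta=|x|^2/2\geq0$, and \eqref{eq:pressure} reads
\begin{equation*}
 \partial_tv=\frac vn\left(2\eta v_{\eta\eta}+d\,v_\eta\right)-2\eta v_\eta^2\,.
\end{equation*}
We differentiate twice in $\eta$ and regard $H=v_{\eta\eta}$ as a radial function of $\xi\in\R^{d+4}$, with $\eta=|\xi|^2/2$. This gives
\begin{equation}\label{eq:H}
 \partial_tH=\frac vn\Delta_\xi H-2p\,v_\eta\,\xi\cdot\nabla_\xi H+\beta H\,,\qquad
 \beta=\Big(\frac{3d+4}n-8\Big)v_\eta+\Big(\frac2n-4\Big)\eta H\,.
\end{equation}

We claim that $H\geq0$. The initial pressure is $v_0=\alpha_0e^{\alpha_1\eta}$ with $\alpha_0,\alpha_1>0$. Take a smooth compactly supported $\chi$ with $0\leq\chi\leq1$ and $\chi=1$ near $0$. Let $v_0^j$ have the same value and slope as $v_0$ at $\eta=0$, and second derivative $\chi(\eta/j)v_0''(\eta)$. Then $v_0^j$ is convex, it is affine for large $\eta$, and $v_0^j\geq\alpha_0(1+\alpha_1\eta)$. By dominated convergence, the corresponding densities tend to $u_0$ in $L^1$.

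Each $v^j_0$ lies between two Barenblatt pressures. By comparison, the solution $v^j$ is comparable to $1+\eta$ on every interval $[0,T]$. The rescaling in the proof of Corollary \ref{cor:der}, now with smooth initial data, gives $|\partial_\eta^kv^j|\leq C_{j,k,T}(1+\eta)^{1-k}$ on $[0,T]$. For this solution $\beta$ is therefore bounded, and $H$ tends to zero at infinity, uniformly on $[0,T]$. The maximum principle for \eqref{eq:H} shows that $v^j$ stays convex in $\eta$. By $L^1$-contraction convexity passes to the limit, and the claim follows.

Hence $\tilde H=f_{\eta\eta}\geq0$, where now $\eta=|y|^2/2$. Since $H=e^{(d/n-4)\tau}\tilde H$, equation \eqref{eq:H} and estimate \eqref{eq:der} give, in $\R^{d+4}$,
\begin{equation*}
 \partial_\tau\tilde H=\frac1nV^{n-1}\diver\big(V^{2-n}\nabla\tilde H\big)-\lambda(2)\tilde H+\frac fn\Delta\tilde H-2p\,\nabla f\cdot\nabla\tilde H+O(\eps)\tilde H\,.
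\end{equation*}
Because $a>3$, the weight $V^{1-n}$ is integrable on $\R^{d+4}$. Let $M(\tau)=\int_{\R^{d+4}}\tilde HV^{1-n}\dd\xi$. We integrate the last equation against $V^{1-n}$ and move all derivatives off $\tilde H$. Since
\begin{equation*}
 |\Delta(fV^{1-n})|+|\diver(V^{1-n}\nabla f)|\leq C\eps V^{1-n}
\end{equation*}
and $\tilde H\geq0$, we obtain $M'\geq-(\lambda(2)+C\eps)M$. Also $M>0$ for large $\tau$, for otherwise $f\in Z$ and $g=0$, contrary to \eqref{eq:gf}. Thus $e^{-\lambda(2)\tau}\leq CM$.

On the other hand, in $\R^d$ the trace-free part of $\nabla^2f$ has squared norm $(1-1/d)|y|^4\tilde H^2$. By the Cauchy-Schwarz inequality and \eqref{eq:H2},
\begin{equation*}
 M^2\leq C\int_{\R^{d+4}}\tilde H^2V^{1-n}\dd\xi\leq C\int_{\R^d}|\nabla^2f|^2V^{1-n}\dd y\leq C\|Lf\|^2\leq C[f]^2\,.
\end{equation*}
Therefore $\Lambda\leq\lambda(2)$.
\end{proof}

When $\Lambda=1$, the last expression in \eqref{eq:D} does not determine the sign of $\D$. This case occurs at the threshold and needs a separate argument.

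\begin{proposition}\label{prop:end}
If $3\leq d\leq10$ and $p=p_*$, then $\D(\rho_\tau)>0$ for all large $\tau$.
\end{proposition}

\begin{proof}
Here $a=\sqrt{d-1}\leq3$ and $\Lambda=\lambda_*=\lambda_c=1$. Suppose that $\D(\rho_\tau)\leq0$ along a sequence $\tau\to\infty$. All limits below are taken along this sequence. Let $h=g/\|g\|$. Since $L\geq1$ on $Z^\perp$, the first equality in \eqref{eq:D} gives
\begin{equation}\label{eq:quasi}
 \|(L-1)h\|^2\leq\|Lh\|^2-[h]^2\leq Ce^{-\mu\tau}\,.
\end{equation}
Write $h=h^0+h^1$, where $h^0$ is the spherical mean of $h$. This decomposition is orthogonal and commutes with $L$, so $\|(L-1)h^i\|^2\leq Ce^{-\mu\tau}$ for $i=0,1$. We show that both parts tend to zero, which contradicts $\|h\|=1$.

For $|y|\geq1$ write $h^0=|y|^{a+1}\psi(\zeta)$, $\zeta=\log|y|$. The $L^2(\nu)$ norm of $h^0$ on $\{|y|>e^{\zeta_0}\}$, $\zeta_0\geq0$, is comparable to the norm of $\psi$ in $L^2(\zeta_0,\infty)$. Moreover,
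\begin{equation*}
 |y|^{-a-1}(L-\lambda_c)h^0=-\frac{\psi''}{2n}-\frac{b}{n}e^{-2\zeta}\big(\psi''+2n\psi'+(a+1)(a+d-1)\psi\big)\,.
\end{equation*}
Hence
\begin{equation*}
 |\psi''|\leq C_1e^{-2\zeta}(|\psi|+|\psi'|)+E\,,\qquad\|E\|_{L^2(0,\infty)}\leq Ce^{-\mu\tau/2}\,.
\end{equation*}
By \eqref{eq:der} and $\|g\|=e^{-(1+o(1))\tau}$, we also have $|\psi|+|\psi'|\leq Ce^{2\tau-(a-1)\zeta}$. With $S=3\tau/(a-1)$, this says that $|\psi|+|\psi'|\leq Ce^{-\tau-(a-1)(\zeta-S)}$.

Let $\delta=\mu(a-1)/24<1$, and fix $\zeta_0\geq0$ with $C_1e^{-2\zeta_0}\leq\delta^2$. On $[\zeta_0,S]$ the function $\Psi=\delta|\psi|+|\psi'|$ satisfies $|\Psi'|\leq2\delta\Psi+E$. Gronwall's inequality, applied backwards from $S$, gives
\begin{equation*}
 \Psi\leq Ce^{2\delta S}\big(e^{-\tau}+\sqrt S\,e^{-\mu\tau/2}\big)\leq C\sqrt\tau\,e^{-\mu\tau/4}\quad\text{on }[\zeta_0,S]\,.
\end{equation*}
Thus $h^0\to0$ in $L^2(\nu)$ outside the fixed ball of radius $e^{\zeta_0}$.

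By \eqref{eq:quasi}, any weak limit point $h_\infty$ of $h$ lies in $Z^\perp$ and solves $Lh_\infty=h_\infty$. Its radial part solves a linear ordinary differential equation and vanishes outside a ball, so it is zero. Its other components vanish by Proposition \ref{prop:spec}. Indeed, for $a\leq3$ the only possible eigenvalues in $Z^\perp$ with $\ell\geq1$ are $2$, $3$ and $1+2(a-1)/n$, all larger than $1$. So $h\to0$ weakly. Since $[h]$ is bounded, Rellich's theorem gives $h\to0$ in $L^2$ on every ball. It follows that $\|h^0\|\to0$ and $\|V^{-1/2}h^1\|\to0$.

Finally, \eqref{eq:powers} with $s=s_0$ and an integration by parts yield
\begin{equation*}
 \langle h^1,(L-1)h^1\rangle+\gamma(s_0)\|V^{-1/2}h^1\|^2
 =\frac1n\int V^{2s_0-n}\big|\nabla(V^{-s_0}h^1)\big|^2\dd y\geq\frac{d-1}{2n}\|h^1\|^2\,.
\end{equation*}
The last step uses the Poincar\'e inequality on spheres and $V\geq|y|^2/2$. The left side tends to zero, so $\|h^1\|\to0$.
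\end{proof}

We can now prove the three statements. By Proposition \ref{prop:second} and \eqref{eq:D}, $\smep_{p,q}(w_\theta)$ is eventually strictly convex if $\Lambda<1$ and eventually strictly concave if $\Lambda>1$. Recall \eqref{eq:signs}. If $p<p_\sharp$, Proposition \ref{prop:slow} gives $\Lambda\leq\lambda_c<1$, which proves (i). If $p<p_*$ and $u_0$ is an isotropic Gaussian, Proposition \ref{prop:gauss} gives $\Lambda=\lambda_*<1$, which proves (ii). If $p>p_*$, Proposition \ref{prop:quot} gives $\Lambda\geq\lambda_*>1$. Together with Proposition \ref{prop:end}, this proves (iii) and completes the proof of Theorem \ref{tm:main}.

\begin{remark}
If $\Lambda\neq1$, then \eqref{eq:N} and \eqref{eq:D} also give $|N''(t)|=t^{-1-2\Lambda/\mu+o(1)}$. For $a\leq3$, that is for $p\leq(d+4)/(d+6)$, the rate $\Lambda=\lambda_c$ is the same for all data satisfying \eqref{eq:decay}.
\end{remark}

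\begin{remark}
The isoperimetric inequality \cite[Theorem 2]{SaTo14}, applied to $u_t$, reads $N'(t)\geq c$. Since $N'(t)\to c$, it holds for all large $t$ in case (iii) of Theorem \ref{tm:main}. In cases (i) and (ii) it fails for all large $t$, although $u_t/U_t\to1$ uniformly.
\end{remark}

\section{Conclusion}

For $d\geq3$, $q>1-2/d$ and initial densities satisfying \eqref{eq:decay}, the concavity of Sharma-Mittal entropy powers persists at large times for all $p>p_*$, and $p_*$ cannot be lowered. For $d/(d+2)<p<p_\sharp$ the opposite inequality holds at large times along every such solution. Table \ref{tab:sum} shows these results next to the earlier ones. Two cases remain undecided, both in dimensions $d\geq11$: the endpoint $p=p_*$, and data other than isotropic Gaussians when $p_\sharp\leq p<p_*$.

\begin{table}[!ht]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
 & $\frac d{d+2}<p<p_\sharp$ & $p_\sharp\leq p<p_*$ & $p=p_*$ & $p_*<p<1-\frac1d$ & $p\geq1-\frac1d$\\ \hline
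$3\leq d\leq10$ & \makecell{eventually\\ convex} & empty range & \makecell{eventually\\ concave} & \makecell{eventually\\ concave} & \makecell{concave\\ \cite{SaTo14,Buk22}}\\ \hline
$d\geq11$ & \makecell{eventually\\ convex} & \makecell{eventually convex for\\ isotropic Gaussians} & undecided & \makecell{eventually\\ concave} & \makecell{concave\\ \cite{SaTo14,Buk22}}\\ \hline
\end{tabular}
\end{center}
\caption{Behaviour of $\smep_{p,q}$ along \eqref{eq:sm} for $q>1-2/d$ and data satisfying \eqref{eq:decay} when $p<1$}
\label{tab:sum}
\end{table}

\end{document}
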